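# Eigenvalues and Singular Values of Large Gaussian Matrices with Small Covariance: A Sharp Form of Weyl's Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the singular values of a large centered random matrix $X$ from below in terms of its eigenvalues. We assume that $\mathbb EXX^\dagger$ and $\mathbb EX^\dagger X$ are bounded. The entries are either jointly Gaussian, with covariance and pseudo-covariance tending to zero in norm, or independent and subject to the Pastur–Lindeberg condition. The limiting mean distributions $\mu$ of eigenvalues and $\nu$ of singular values then satisfy $\int\log_+(|\lambda|/r)\,d\mu\le\int\operatorname{arccosh}_+(s/2r)\,d\nu$ for every $r>0$. This improves Weyl's inequality for the moment of order $2p$ by the factor $\binom{2p}{p}$. For a compactly supported, rotationally symmetric $\mu$, equality for all $r$ is attainable exactly when $\mu$ is a mixture of uniform distributions on centered discs. This includes the eigenvalue distributions of products of rectangular Gaussian matrices.

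## I. Introduction

The eigenvalues $\lambda_i$ of a square matrix govern the stability of linear dynamics. Its singular values $s_i$ govern quantities such as the capacity of a communication channel. The two are tied together by $\prod|\lambda_i|=\prod s_i$ and by Weyl's inequalities [2],

$$\sum_i\log_+\frac{|\lambda_i|}{r}\le\sum_i\log_+\frac{s_i}{r},\qquad r>0. \tag{1}$$

For deterministic matrices there is no other constraint [3].

For random matrices much more can be true. Burda, Jarosz, Livan, Nowak and Swiech [1] studied a product $P=A_1\cdots A_L$ of independent Gaussian matrices of sizes $N_l\times N_{l+1}$, with $R_l=N_l/N_{L+1}$ and $R_1=1$. At unit scale, its limiting eigenvalue distribution $\mu_P$ is rotationally symmetric and is given by

$$\mu_P(|\lambda|\le r)=1+\mathcal M,\qquad \prod_{l=1}^L\Big(1+\frac{\mathcal M}{R_l}\Big)=r^2,\qquad -\min_lR_l\le\mathcal M\le0. \tag{2}$$

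They observed that the equation for the singular values differs from (2) only by a prefactor. They conjectured that this is generic when the mean eigenvalue distribution is rotationally symmetric, so that each spectrum would determine the other.

This is known for bi-unitarily invariant models in the large-size limit [4, 5], but simple Gaussian examples violate it (Section VI). We ask how much of the link survives. The answer is a lower bound on the singular values which is stronger than (1) and cannot be improved for any distribution (2).

For a centered $N\times N$ random matrix $X$, put

$$\sigma^2=\max\big(\|\mathbb EXX^\dagger\|,\|\mathbb EX^\dagger X\|\big),\qquad v^2=\sup_{\operatorname{Tr}R^\dagger R=1}\mathbb E|\operatorname{Tr}RX|^2,\qquad \kappa=\sup_{\|R\|_2=1}\|\mathbb E\,XRX\|_2 .$$

Here $\|R\|_2^2=\operatorname{tr}R^\dagger R$, and $\operatorname{tr}$ is the normalized trace. Thus $v^2$ is the norm of the covariance of the entries and $\kappa$ is the norm of the pseudo-covariance. The complex Ginibre matrix has $\sigma=1$, $v^2=1/N$ and $\kappa=0$.

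We call a sequence of centered matrices *admissible* if $\sigma$ is bounded and one of the following holds.

* **(G)** The real and imaginary parts of the entries are jointly Gaussian, and $v+\kappa\to0$.
* **(I)** The entries are independent, and $N^{-1}\sum_{i,j}\mathbb E|X_{ij}|^2\mathbf 1_{|X_{ij}|>\delta}\to0$ for every $\delta>0$.

A *limit pair* $(\mu,\nu)$ consists of the weak limits, along a common subsequence, of the mean eigenvalue and singular value distributions of an admissible sequence. No lower bound on the variances is assumed.

Under various assumptions, each of the two distributions is described by its own Dyson equation [6, 7]. Han and Song [8] have determined which eigenvalue distributions arise from variance profiles with a sufficiently regular entry law. The non-normality of the Ginibre matrix itself was computed in [10]. We know of no earlier general inequality between the two whole distributions that goes beyond (1).

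The work closest to our method is Kargin's variational formula for determinants of matrix semicircular elements [9]. The notion of domination used below, the zero-regularization case of Lemma 5, and the pointwise inequality (17) are essentially contained there. The balanced form of the Dyson equation comes from [11], and the interpolation in Section IV is in the manner of [12]. Our main step is to combine the Dyson solutions along a whole interval by means of a matrix outer function. Such functions serve a related purpose in the interpolation of operator spaces [13].

Section II collects the tools and Section III states the results. Section IV bounds the eigenvalues from above, and Section V bounds the singular values from below by the same quantity. Section VI treats the extremal ensembles, and Section VII discusses consequences and limitations.

## II. Generalities

We write $\langle\cdot\rangle$ for the average over $\theta\in[0,2\pi]$. We put $\operatorname{arccosh}_+y=\operatorname{arccosh}\max(y,1)$ and note that $\operatorname{tr}\log|T|=d^{-1}\log|\det T|$ for a $d\times d$ matrix. Both spectra of $X$ are encoded in

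$$\Phi(w,z)=\mathbb E\operatorname{tr}\log|z+A_w-H|,\qquad H=\begin{pmatrix}0&X\\X^\dagger&0\end{pmatrix},\quad A_w=\begin{pmatrix}0&w\\\bar w&0\end{pmatrix},$$

where $\eta=\operatorname{Im}z>0$.

**Covariances.** A *covariance* is a map $\mathcal S(R)=\mathbb E\,KRK$, where $K$ is a Hermitian $2N\times2N$ random matrix. It preserves positivity and is self-adjoint for the trace inner product. Let $R_d$ be the part of $R$ in the two diagonal $N\times N$ blocks. We call $\mathcal S$ *block-diagonal* if $\mathcal S(R)=\mathcal S(R_d)=\mathcal S(R)_d$. An example is

$$\mathcal S_X(R)=\mathbb E\,HR_dH,$$

which is the covariance of $H$ after $X$ is multiplied by an independent uniform phase.

For $B>0$ let $\|R\|_B=\|B^{1/2}RB^{1/2}\|_2$. We say that $B$ *dominates* $\mathcal S$ if $\operatorname{tr}R\,\mathcal S(R)\le\|R\|_B^2$ for all Hermitian $R$. There is a simple test for this. If $\mathcal S(W)<BWB$ for some $W>0$, then for some $c<1$ and all $R,R'$,

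$$|\operatorname{tr}R^\dagger\mathcal S(R')|\le c\,\|R\|_B\|R'\|_B. \tag{3}$$

To see this, set $\mathcal T(R)=B^{-1/2}\mathcal S(B^{-1/2}RB^{-1/2})B^{-1/2}$ and $W'=B^{1/2}WB^{1/2}$. Then $\mathcal T(W')\le cW'$ for some $c<1$. Since $\mathcal T$ preserves positivity, its spectral radius is at most $c$. Since it is self-adjoint, so is its norm.

**The Dyson equation.** For any covariance, the equation

$$M^{-1}+\mathcal S(M)=z+A_w \tag{4}$$

has a unique solution $M=Y-iW$ with $Y$ Hermitian and $W>0$ [14]. It is the matrix Green's function of the associated free semicircular model, and $\|M\|\le1/\eta$. Define

$$B_M^{-1}=W^{1/2}\big(1+(W^{-1/2}YW^{-1/2})^2\big)^{1/2}W^{1/2}.$$

Direct multiplication gives $M^{-1}=B_MM^\dagger B_M$, so $B_M^{1/2}MB_M^{1/2}$ is unitary. The Hermitian and anti-Hermitian parts of (4) read

$$B_MYB_M+\mathcal S(Y)=\operatorname{Re}z+A_w,\qquad B_MWB_M-\mathcal S(W)=\eta. \tag{5}$$

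Hence (3) holds with $B=B_M$. After the conjugation used to define $\mathcal T$, the linearization of (4) is an isometry plus a map of norm less than one. By the implicit function theorem, $M$ is smooth in $z$ and along segments of covariances.

Put

$$F(\mathcal S,w,z)=-\operatorname{tr}\log|M|+\tfrac12\operatorname{Re}\operatorname{tr}M\mathcal S(M).$$

By (4), this is a stationary value in $M$ of

$$-\operatorname{tr}\log|M|+\operatorname{Re}\operatorname{tr}\big[(z+A_w)M-\tfrac12M\mathcal S(M)\big]-1.$$

Therefore

$$dF=\operatorname{Re}\big[\operatorname{tr}M\,dz-\tfrac12\operatorname{tr}M\,(d\mathcal S)(M)\big]. \tag{6}$$

**Gaussian entries.** Let $X$ be Gaussian, and let $M$ solve (4) for the covariance of $H$. Theorem 2.8 and Remark 2.6 of [15] give

$$\|\mathbb E(z+A_w-H)^{-1}-M\|\le2v^2\sigma^2\eta^{-5}.$$

We integrate this along a vertical line, using that $\Phi$ and $F$ are both $\log|z|+o(1)$ at infinity. We then move linearly from the covariance of $H$ to $\mathcal S_X$. The difference of these two maps has norm $\kappa$, so (6) yields

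$$|\Phi(w,z)-F(\mathcal S_X,w,z)|\le\frac{v^2\sigma^2}{2\eta^4}+\frac{\kappa}{2\eta^2}. \tag{7}$$

**Independent entries.** Case (I) reduces to case (G) by Lindeberg's replacement argument [17]. Choose $\delta_N\to0$ so slowly that the sum in (I) still tends to zero at $\delta=\delta_N$. Truncate the entries at $\delta_N$ and center them. This changes $\Phi$ by $o(1)/\eta$, because $\operatorname{tr}\log|z+A_w-H|$ is $\eta^{-1}$-Lipschitz in $H$ for the norm $\|\cdot\|_2$.

Next replace the entries, one at a time, by Gaussian variables with the same real $2\times2$ covariance. Third derivatives in one entry are $O(N^{-1}\eta^{-3})$, and the third absolute moments sum to $O(\delta_NN\sigma^2)$. So $\Phi$ changes by $O(\delta_N\sigma^2\eta^{-3})$. The resulting Gaussian matrix has $v^2,\kappa\le\delta_N^2$, and $\sigma$ has not increased.

Thus every admissible sequence has block-diagonal covariances $\mathcal S_N$, with $\|\mathcal S_N(1)\|$ bounded, such that

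$$\Phi_N(w,z)-F(\mathcal S_N,w,z)\to0 \tag{8}$$

uniformly in $w$ and $\operatorname{Re}z$, for each fixed $\eta>0$.

## III. Results

The main result replaces the logarithm on the right of (1) by a smaller function.

**Theorem 1.** *Let $X$ be a centered $N\times N$ matrix whose entries have jointly Gaussian real and imaginary parts. For every $r>0$,*

$$\mathbb E\frac1N\sum_i\log_+\frac{|\lambda_i|}r\le\mathbb E\frac1N\sum_i\operatorname{arccosh}_+\frac{s_i}{2r}+5\Big(\frac{v\sigma+\kappa}{r^2}\Big)^{1/5}. \tag{9}$$

*Every limit pair of an admissible sequence satisfies*

$$\int\log_+\frac{|\lambda|}r\,d\mu(\lambda)\le\int\operatorname{arccosh}_+\frac s{2r}\,d\nu(s),\qquad r>0. \tag{10}$$

The two integrands are the potential-theoretic Green functions of the disc $|\lambda|\le r$ and of the segment $[-2r,2r]$. These two sets have the same logarithmic capacity.

**Corollary 2.** *Let $(\mu,\nu)$ be a limit pair. If $f$ is continuous and nondecreasing on $[0,\infty)$ and $f(e^t)$ is convex, then*

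$$\int f(s)\,d\nu\ge\int\big\langle f(2|\lambda\cos\theta|)\big\rangle\,d\mu. \tag{11}$$

*In particular, for every real $p>0$,*

$$\int s^{2p}\,d\nu\ge\binom{2p}{p}\int|\lambda|^{2p}\,d\mu. \tag{12}$$

Weyl's inequality says that $s$ majorizes $|\lambda|$ on the logarithmic scale. For rotationally symmetric $\mu$, (11) says that $s$ majorizes $2|\operatorname{Re}\lambda|$. At $p=1$, (12) says that the eigenvalues carry at most half of the squared Frobenius norm in the limit.

The second result determines when the bound is attained. Let $\lambda_G$ be uniform on the unit disc. A *disc mixture* is the distribution of $a\lambda_G$, with $a\ge0$ bounded and independent of $\lambda_G$. Equivalently, it is a compactly supported, rotationally symmetric distribution for which $\mu(|\lambda|^2\le t)$ is concave in $t\ge0$.

**Theorem 3.** *Let $\mu$ be a compactly supported, rotationally symmetric probability measure.*

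*(a) There is a limit pair $(\mu,\nu)$ with equality in (10) for all $r$ if and only if $\mu$ is a disc mixture. In that case Gaussian matrices with independent entries attain equality in (10)–(12), with $\nu$ the distribution of $2|\operatorname{Re}\lambda|$.*

*(b) Let $\mu$ be a disc mixture. Let $y>0$ be bounded and independent of $\lambda\sim\mu$, with $\mathbb E\log y=0$. Then $\mu$ and the distribution of $2y|\operatorname{Re}\lambda|$ form a limit pair of type (G).*

The product in (2) is increasing and convex in $\mathcal M$, so every $\mu_P$ is a disc mixture. Part (a) therefore gives the least singular values, in the order (11), that are compatible with the eigenvalues found in [1]. Part (b) shows that these eigenvalues do not determine the singular values.

The third result concerns the power law at zero. Suppose that all $R_l\ge1$ and exactly $k$ of $R_1,\dots,R_L$ equal one. For the product itself, $\nu([0,t])$ is of order $t^{2/(k+1)}$ [1].

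**Theorem 4.** *For such ratios, consider the limit pairs $(\mu_P,\nu)$ that satisfy $\int\log s\,d\nu=\int\log|\lambda|\,d\mu_P$. A number $\alpha>0$ occurs among them as an exponent, in the sense that $\nu([0,t])=t^{\alpha+o(1)}$ as $t\to0$, if and only if*

$$\alpha\le\min(1,2/k).$$

## IV. The Eigenvalues of a Correlated Gaussian Random Matrix

We first show that a dominating matrix controls the eigenvalues. Let

$$h(b)=\mathbb E\log_+|b\lambda_G|=\Big(\log b-\frac12+\frac1{2b^2}\Big)\mathbf 1_{b>1}.$$

The expression in parentheses is nonnegative for all $b>0$.

**Lemma 5.** *Let $\mathcal S$ be a block-diagonal covariance, dominated by a block-diagonal $B>0$. For $|w|=1$ and $\eta>0$,*

$$F(\mathcal S,w,i\eta)\le\operatorname{tr}h(B)+\eta+\tfrac12\eta^2. \tag{13}$$

*Proof.* Replacing $B$ by $\max(B,1)$ does not decrease $\|\cdot\|_B$ and leaves $h(B)$ unchanged. So assume $B\ge1$.

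Put $\mathcal S_1(R)=BR_dB$. This is a block-diagonal covariance, obtained by multiplying the two blocks of $B$ by independent signs. Let $\mathcal S_t=(1-t)\mathcal S+t\mathcal S_1$, and let $M$ solve (4) for $\mathcal S_t$ at $z=i\eta$.

With $J=\operatorname{diag}(1,-1)$, the matrix $-JM^\dagger J$ solves the same equation and has negative imaginary part. By uniqueness it equals $M$, which gives $M_d=-iW_d$. Equation (6) and domination now yield

$$\frac d{dt}F(\mathcal S_t,w,i\eta)=\tfrac12\big(\|W_d\|_B^2-\operatorname{tr}W_d\,\mathcal S(W_d)\big)\ge0.$$

It therefore suffices to treat $t=1$.

Put $V=B^{1/2}W_dB^{1/2}$. By (4),

$$Z:=B^{-1/2}M^{-1}B^{-1/2}=i(\eta B^{-1}+V)+B^{-1/2}A_wB^{-1/2},$$

and

$$F=\operatorname{tr}\log B+\operatorname{tr}\log|Z|-\tfrac12\|V\|_2^2 .$$

Write $\eta B^{-1}+V=\operatorname{diag}(E_1,E_2)$, and let $T$ be the upper right block of $Z$. Since $(Z^{-1})_d=-iV$, block inversion gives

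$$V=\operatorname{diag}\big((E_1+TE_2^{-1}T^\dagger)^{-1},\,(E_2+T^\dagger E_1^{-1}T)^{-1}\big)\le V^{-1}.$$

Hence $V\le1$. Because $A_w$ is unitary, $\operatorname{tr}A_wB^{-1}A_wB^{-1}\le\operatorname{tr}B^{-2}$. Therefore

$$\|Z\|_2^2\le(\eta+\|V\|_2)^2+\operatorname{tr}B^{-2}.$$

Substituting this into $\operatorname{tr}\log|Z|\le\frac12(\|Z\|_2^2-1)$ proves (13). ∎

## V. The Singular Values of a Correlated Gaussian Random Matrix

We now construct a dominating matrix from the Dyson equation for the singular values.

**Lemma 6.** *For every block-diagonal covariance $\mathcal S$ and every $\eta>0$, there is a block-diagonal $B>0$ that dominates $\mathcal S$ and satisfies*

$$\operatorname{tr}h(B)\le\big\langle F(\mathcal S,0,2\cos\theta+i\eta)\big\rangle. \tag{14}$$

*Proof.* Put $\zeta=e^{i\theta}$ and $x=2\cos\theta$. Let $M=Y-iW$ solve (4) at $w=0$ and $z=x+i\eta$, and write $B_\theta=B_M$. By (4), $M$ is block-diagonal. So $B_\theta$ is block-diagonal, and it is smooth and even in $\theta$. Since $\operatorname{tr}M\mathcal S(M)=z\operatorname{tr}M-1$,

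$$F=\operatorname{tr}\log B_\theta+\tfrac12\big(x\operatorname{tr}Y+\eta\operatorname{tr}W-1\big). \tag{15}$$

*Construction of $B$.* We use the matrix factorization theorem [16]. It states that a smooth positive definite matrix function on the unit circle equals $\Omega\Omega^\dagger$, where $\Omega$ and $\Omega^{-1}$ are holomorphic in the disc and continuous on its closure.

Apply it to each block of $B_\theta^{-1}$. After multiplying on the right by a constant unitary, we may assume $\Omega(0)>0$. Define

$$B=\Omega(0)^{-2},\qquad\widetilde\Omega(\zeta)=\Omega(\bar\zeta)^\dagger .$$

The function $\widetilde\Omega$ is holomorphic, and evenness gives $\widetilde\Omega^\dagger\widetilde\Omega=B_\theta^{-1}$ on the circle. Thus $B_\theta^{1/2}\Omega$ and $\widetilde\Omega B_\theta^{1/2}$ are unitary there. Since $\log|\det\Omega|$ is harmonic,

$$\langle\operatorname{tr}\log B_\theta\rangle=\operatorname{tr}\log B. \tag{16}$$

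*Domination.* For Hermitian $C$, consider the holomorphic functions

$$R_C(\zeta)=\Omega(\zeta)\,C\,\widetilde\Omega(\zeta),\qquad\varphi_C(\zeta)=\operatorname{tr}R_C\,\mathcal S(R_C).$$

On the circle, $\|R_C\|_{B_\theta}=\|R_C^\dagger\|_{B_\theta}=\|C\|_2$. By (3), $|\varphi_C|\le\|C\|_2^2$ there. The maximum principle gives the same bound at $\zeta=0$, where $R_C=B^{-1/2}CB^{-1/2}$. This says that $B$ dominates $\mathcal S$.

*The term $x\operatorname{tr}Y$.* By (3), the two quadratic forms

$$q_\pm(R)=\|R\|_{B_\theta}^2\pm\operatorname{tr}R\,\mathcal S(R)$$

are nonnegative on Hermitian matrices. By the first equation in (5), the $q_+$ inner product of $Y$ with any Hermitian $R$ is $x\operatorname{tr}R$.

Let $U=U_1+iU_2$ with $U_1,U_2$ Hermitian. Expanding $q_+(Y-U_1)+q_-(U_2)\ge0$ gives

$$x\operatorname{tr}Y\ge2x\operatorname{Re}\operatorname{tr}U-\|U\|_{B_\theta}^2-\operatorname{Re}\operatorname{tr}U\mathcal S(U). \tag{17}$$

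Choose $U=\zeta R_C(\zeta)$ with $C=B^{-1}$. Since $x\zeta=1+\zeta^2$, the mean value property evaluates all three averages:

$$\langle x\operatorname{tr}U\rangle=\operatorname{tr}B^{-2},\qquad\langle\|U\|_{B_\theta}^2\rangle=\operatorname{tr}B^{-2},\qquad\langle\operatorname{tr}U\mathcal S(U)\rangle=\langle\zeta^2\varphi_C\rangle=0.$$

Hence $\langle x\operatorname{tr}Y\rangle\ge\operatorname{tr}B^{-2}$. With (15), (16) and $W>0$, this gives

$$\langle F\rangle\ge\operatorname{tr}\big(\log B-\tfrac12+\tfrac12B^{-2}\big)\ge\operatorname{tr}h(B).\qquad∎$$

**Proof of Theorem 1.** By scaling we may take $r=1$. Jensen's formula, and the fact that $\eta$ only increases the modulus of the determinant, give

$$\mathbb E\frac1N\sum_i\log_+|\lambda_i|=\big\langle\mathbb E\operatorname{tr}\log|X-e^{i\theta}|\big\rangle\le\langle\Phi(e^{i\theta},i\eta)\rangle. \tag{18}$$

The function $g(z)=\langle\log|z-2\cos\theta|\rangle$ equals $\operatorname{arccosh}_+(|z|/2)$ on the real axis. Above the axis, $|\nabla g|=|z^2-4|^{-1/2}\le(2\operatorname{Im}z)^{-1/2}$. Therefore

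$$\langle\Phi(0,2\cos\theta+i\eta)\rangle=\mathbb E\frac1N\sum_ig(s_i+i\eta)\le\mathbb E\frac1N\sum_i\operatorname{arccosh}_+\frac{s_i}2+\sqrt{2\eta}. \tag{19}$$

Lemmas 5 and 6 connect (18) to (19), with two uses of (7). Writing $\varepsilon=v\sigma+\kappa$, the total error is at most

$$\frac{\varepsilon^2}{\eta^4}+\frac\varepsilon{\eta^2}+\eta+\frac{\eta^2}2+\sqrt{2\eta}.$$

If $0<\varepsilon\le1$, the choice $\eta=\varepsilon^{2/5}$ makes this at most $5\varepsilon^{1/5}$. If $\varepsilon=0$, then $X=0$. If $\varepsilon>1$, use (1) and $\log_+s\le\operatorname{arccosh}_+(s/2)+\log2$. This proves (9).

For an admissible sequence, use (8) in place of (7), and let $N\to\infty$ and then $\eta\to0$. Both mean distributions have second moment at most $\sigma^2$, so integrals of functions of logarithmic growth converge. This proves (10). ∎

**Proof of Corollary 2.** We use the identity

$$\big\langle\operatorname{arccosh}_+(y|\cos\theta|)\big\rangle=\log_+y. \tag{20}$$

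Both sides vanish for $y\le1$. For $y>1$, applying $y\,d/dy$ to the left side gives

$$\frac2\pi\int_0^{\arccos(1/y)}\frac{y\cos\theta\,d\theta}{\sqrt{y^2-1-y^2\sin^2\theta}}=1.$$

Now put $r=t/(2|\cos\theta|)$ in (10) and average over $\theta$. By (20), the result is (11) for $f(s)=\log_+(s/t)$. Every permitted $f$ equals $f(0)$ plus a positive mixture of these functions. Finally, $\langle|2\cos\theta|^{2p}\rangle=\binom{2p}p$, which gives (12). ∎

## VI. The Extremal Ensembles

**The constructions in Theorem 3.** Let $G_n$ be the complex Ginibre matrix with entries of variance $1/n$. Its mean eigenvalue distribution tends to that of $\lambda_G$. Its mean singular value distribution tends to the quarter-circle law, which is the distribution of $2|\operatorname{Re}\lambda_G|$.

Let $\mu$ be the distribution of $a\lambda_G$. Choose uniformly bounded $a_1,\dots,a_m\ge0$ whose empirical distribution tends to that of $a$. Take the direct sum of independent blocks $a_jG_n$, and let $m,n\to\infty$. The limit pair consists of $\mu$ and the distribution of $2|\operatorname{Re}\lambda|$. Equality in (11) and (12) is immediate, and equality in (10) follows from (20).

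For part (b), divide $[0,1]$ into $m$ equal intervals. Let $\log y_j$ be the average of the quantile function of $\log y$ over the $j$th interval. The $y_j$ are uniformly bounded, their product is one, and their empirical distribution tends to that of $y$.

The cyclic shift $C_m$ with weights $y_j$ has singular values $y_j$. It satisfies $C_m^m=1$, so its eigenvalues have modulus one. Take

$$X=\operatorname{diag}(a_1,\dots,a_m)\otimes C_m\otimes G_n,\qquad n=m^3.$$

Then $\sigma$ is bounded, $\kappa=0$ and $v^2=O(1/m)$. Eigenvalues and singular values both multiply under tensor products, which proves (b).

**Necessity in Theorem 3(a).** Suppose equality holds in (10) for all $r$. The proof of Corollary 2 then gives equality in (12). Take $\mathcal S=\mathcal S_N$ from (8), write $\mathcal S(R)=\mathbb EKRK$, and put

$$D=\mathcal S(1),\qquad\Delta=\mathbb E\|[D,K]\|_2^2=2\operatorname{tr}\big(D^3-D\mathcal S(D)\big).$$

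We shall show that $\Delta\to0$ and that this forces $\mu$ to be a disc mixture.

At $w=0$, equation (4) gives $M=\sum_{n\ge0}M_nz^{-2n-1}$, where

$$M_0=1,\qquad M_{n+1}=\sum_{j=0}^n\mathcal S(M_j)M_{n-j}. \tag{21}$$

The function $F(\mathcal S,0,z)$ is the logarithmic potential of the spectral measure of the free model. This measure is symmetric, has even moments $\operatorname{tr}M_n$, and is supported in $[-2\|D\|^{1/2},2\|D\|^{1/2}]$. By (8) it tends to the symmetrization of $\nu$. Hence $\int s^{2n}d\nu=\lim\operatorname{tr}M_n$. Since $\operatorname{tr}M_2=2\operatorname{tr}D^2$, equality in (12) at $p=2$ gives

$$3\int|\lambda|^4d\mu=\lim\operatorname{tr}D^2. \tag{22}$$

Fix a small $\delta>0$ and put $W=1+\delta D$. Let $B$ be the positive solution of $BWB=\mathcal S(W)+\delta^2$. It is block-diagonal, and it dominates $\mathcal S$ by (3). Lemma 5, (8) and (18), applied to $X/r$, give

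$$\int\log_+(|\lambda|/r)\,d\mu\le\liminf\operatorname{tr}h(B/r).$$

Integrating against $16r^3\,dr$ and using Fatou's lemma, we obtain $3\int|\lambda|^4d\mu\le\liminf\operatorname{tr}B^4$.

Weyl's inequality for the matrix $W^{1/2}BW^{-1/2}$, which has the same eigenvalues as $B$, gives

$$\operatorname{tr}B^4\le\operatorname{tr}\big[\big(W^{-1}(\mathcal S(W)+\delta^2)\big)^2\big]=\operatorname{tr}D^2-\delta\Delta+O(\delta^2),$$

uniformly in $N$. Comparison with (22) shows that $\limsup\Delta=O(\delta)$. Hence $\Delta\to0$.

By the Cauchy–Schwarz inequality, $\mathcal S(D^j)-D^{j+1}=\mathbb EK[D^j,K]$ now tends to zero in $\|\cdot\|_2$ for each $j$. The matrices $M_n$ are bounded in operator norm for each $n$, and $\mathcal S$ is bounded on $\|\cdot\|_2$. Induction in (21) therefore gives

$$\Big\|M_n-\frac1{n+1}\binom{2n}nD^n\Big\|_2\to0.$$

Equality in (12) yields $\int|\lambda|^{2n}d\mu=\lim\operatorname{tr}D^n/(n+1)$. These are the moments of $|a\lambda_G|^2$, where $a^2$ has the limiting spectral distribution of $D$. So $\mu$ is a disc mixture. ∎

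**Proof of Theorem 4.** By (2), $\mu_P(|\lambda|\le t)$ is of order $t^{2/k}$. Apply (11) to $\log_+(s/t)$ and subtract the logarithmic means, which agree because $\langle\log|2\cos\theta|\rangle=0$. For small $t$ this gives

$$\int_0^t\nu([0,u])\frac{du}u=\int\log_+\frac ts\,d\nu\ge\int\log_+\frac t{2|\operatorname{Re}\lambda|}\,d\mu_P\ge c\,t^{\min(1,2/k)}.$$

The last bound follows by making either $|\lambda|$ or $|\cos\arg\lambda|$ small. Hence $\alpha\le\min(1,2/k)$.

Conversely, given such an $\alpha$, use Theorem 3(b) with $y=(eu)^{1/\alpha}$, where $u$ is uniform on $(0,1)$. Then $\mathbb E\log y=0$, so the logarithmic means agree. The variable $s=2|\lambda|\,|\cos\theta|\,y$ is a product of independent bounded factors whose exponents at zero are $2/k$, $1$ and $\alpha$. The last factor gives $\nu([0,t])\ge ct^\alpha$. All negative moments of order less than $\alpha$ are finite, so Markov's inequality gives $\nu([0,t])\le t^{\alpha+o(1)}$. ∎

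## VII. Conclusions

For admissible ensembles, the identity conjectured in [1] survives as the inequality (10). Direct sums of Ginibre matrices attain it, so every constant in (12) is optimal. No reverse moment inequality holds: the examples in the proof of Theorem 4 keep $\mu$ fixed, while every positive moment of $\nu$ tends to infinity as $\alpha\to0$.

Neither smallness assumption in (G) can be dropped. A diagonal complex Gaussian matrix has $\kappa=0$, and a GUE matrix has $v\to0$. Both are normal, and both violate (10).

The bound also applies to products. Let $X=AY$, where $A$ has $N$ rows and independent circular Gaussian entries of variance $1/N$, and $Y$ is independent of $A$ with $\mathbb E\|Y\|^2$ bounded. Conditionally on $Y$, the square matrix $X$ is Gaussian, with $\sigma=\|Y\|$, $v=\|Y\|/\sqrt N$ and $\kappa=0$. Averaging (9) proves (10)–(12) for such matrices. One Gaussian factor is therefore enough, whatever the structure of the remaining factors.

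For a multi-antenna channel of any of these types, the choice $f(s)=\log(1+\gamma s^2)$ in (11) bounds the mutual information per antenna at signal-to-noise ratio $\gamma$:

$$\int\log(1+\gamma s^2)\,d\nu\ge2\int\log\frac{1+\sqrt{1+4\gamma|\lambda|^2}}2\,d\mu .$$

We do not claim that the exponent $1/5$ in (9) is optimal. Eigenvalue distributions that are not disc mixtures do occur [8]. For these, Theorem 3 shows that (10) is strict for some $r$, and the best lower bound remains open.
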